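\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{It\^o Density Estimation with General Noise:\\ H\"ormander's Condition and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The It\^o density estimator tracks the log-density of a diffusion model using only the scores that a sampler has already evaluated. It requires the sampler to share the diffusion coefficient of the noising process, and its error after $N$ steps is of order $N^{-1/2}$. We improve both the hypothesis and the rate. For samplers with smooth, state-dependent and possibly degenerate noise, an exact formula of finite order exists if and only if H\"ormander's bracket condition holds. In discrete time and dimension $d$, we obtain error $\exp(-c\log^2N/\log(d+2))$ with no additional score evaluation, once $N$ exceeds a polynomial in the problem parameters. The drift may depend on the whole past, and the noise may be anisotropic and polynomially small in $N$. For large $d$ and $N\le e^{\sqrt d}$, this rate is optimal up to the constant $c$. Some noise is necessary: along the probability flow ODE the best possible error has order $\sqrt d$, even when the entire trajectory is observed.
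\end{abstract}

\section{Introduction}

Many uses of pre-trained diffusion models need the density of a sample while it is being generated. Examples are mixing several models, weighting particles, and steering towards a prescribed likelihood. The classical change-of-variables formula supplies this density through the divergence of the score \citep{song}, which costs additional passes through the network.

\citet[Thm.~1]{skreta} avoid this cost with the It\^o density estimator. When the sampler and the noising process have the same diffusion coefficient, the Laplacians in It\^o's lemma and in the Fokker--Planck equation cancel, whatever the drift. The Radon--Nikodym estimator of \citet{rne} extends this to every positive scalar noise level. Neither result covers degenerate noise or deterministic samplers. Moreover, the discretized It\^o estimator makes a centered error of size $1/N$ in each step \citep[App.~D]{skreta}, and these errors add up to order $N^{-1/2}$. We therefore ask: \emph{\textbf{for which samplers, and how accurately, can the density be recovered from the scores on the sampled path?}}

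\paragraph{Present work.} In continuous time, we give an exact estimator for every sampler that satisfies H\"ormander's condition, and we show that no formula of finite order exists where the condition fails (Theorem~\ref{thm:exact}). In discrete time, we give an estimator whose error decays faster than every power of $N$ (Theorem~\ref{thm:upper}). It improves the rate in the original setting of \citet{skreta}. It also applies to a deterministic sampler after adding noise far below the sampler's own discretization error. Finally, we prove that the rate is optimal in high dimension (Theorem~\ref{thm:lower}) and that the noise cannot be removed (Theorem~\ref{thm:ode}).

\section{Preliminaries}

\subsection{Diffusion models}

Let $q_t$, $t\in[0,1]$, be the marginal densities of a noising process on $\R^d$ with known smooth drift $f_t(x)$ and known smooth scalar diffusion coefficient $g_t>0$. We assume that $q$ is smooth and positive, so $t=0$ is the early stopping time. We work in reverse time $\tau=1-t$, evaluate $q,f,g$ at $1-\tau$, and write
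\[
z=(\tau,x),\qquad \ell(z)=\log q_{1-\tau}(x),\qquad s=\nabla\ell .
\]
The symbols $\nabla$ and $\Delta$ act on $x$, and $|\cdot|$ is the Euclidean norm. The Fokker--Planck equation reads
\begin{equation}\label{eq:fp}
\partial_\tau\ell=\Phi(z,s)-\frac{g^2}{2}\nabla\cdot s,
\qquad
\Phi(z,s):=\nabla\cdot f+\Big\langle f-\frac{g^2}{2}s,\,s\Big\rangle .
\end{equation}

\emph{Gaussian noising} is the case of linear $f$, with $q_t(x)=\int\Normal(x\mid\alpha_ty,\sigma_t^2I)\,\mu(dy)$ for a data distribution $\mu$ and smooth positive $\alpha_t,\sigma_t$. Rescaling space and changing time reduces it to \emph{Brownian noising}. There $f=0$, $g$ is constant, and $q_{1-\tau}=\mu*\Normal(0,v(\tau)I)$, where $v(\tau)=v_{\max}-g^2\tau$ decreases to $v(1)=v_{\min}>0$.

\subsection{On-path estimators}

An \emph{on-path estimator} sees the trajectory of a sampler, its random inputs, and the values of $s$ on the trajectory. It must estimate the change of $\ell$ along the trajectory. Write $z_\tau=(\tau,x_\tau)$ and $S_\tau=s(z_\tau)$. In this notation, Theorem~1 of \citet{skreta} states that
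\begin{equation}\label{eq:ito}
dx_\tau=u(z_\tau)\,d\tau+g\,dW_\tau
\quad\Longrightarrow\quad
d\ell(z_\tau)=\inner{S_\tau}{dx_\tau}+\Phi(z_\tau,S_\tau)\,d\tau .
\end{equation}

\section{Density estimation along general samplers}

\paragraph{Method overview.} There are two obstacles to going beyond \eqref{eq:ito}.
\begin{itemize}
\item[\textbf{(C1)}] The divergence involves all $d$ directions, while the noise may explore only a few of them, or explore them very weakly.
\item[\textbf{(C2)}] Replacing stochastic integrals and covariations by sums leaves fluctuations of order $N^{-1/2}$.
\end{itemize}
Section~\ref{sec:exact} reaches the missing directions through Lie brackets. Section~\ref{sec:discrete} handles weak noise and (C2) together, by reconstructing the score in a tube around the path.

\subsection{An exact estimator for degenerate noise}\label{sec:exact}

Consider a non-exploding sampler
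\begin{equation}\label{eq:sde}
dx_\tau=u(z_\tau)\,d\tau+\sum_{j=1}^mV_j(z_\tau)\,dW^j_\tau
\end{equation}
with arbitrary smooth vector fields $u,V_1,\dots,V_m$, where $m\ge0$. We identify vector fields with first-order differential operators and put $V_0=\partial_\tau+u-\frac12\sum_{j\ge1}(\nabla V_j)V_j$. Let $B_1,B_2,\dots$ enumerate the smallest family that contains $V_1,\dots,V_m$ and is closed under $B\mapsto[V_j,B]$ for $0\le j\le m$. These fields have no time component. \emph{H\"ormander's condition} holds at $z$ if the vectors $B_i(z)$ span $\R^d$ \citep{hormander}.

For a process $Y_\tau=F(z_\tau)$ with $F$ smooth, define
\begin{equation}\label{eq:D}
D_jY=\frac{d}{d\tau}[Y,W^j]\quad(j\ge1),
\qquad
D_0Y=\frac{d}{d\tau}\Big(Y-\sum_{j=1}^m\int_0^{\cdot}D_jY\circ dW^j\Big).
\end{equation}
Here $[Y,W^j]$ is the quadratic covariation, $\circ$ denotes the Stratonovich integral, and derivatives are taken from the left. These operations use the past of $Y$ and $W$, and need no access to $F$. Extend them to brackets by $D_{V_j}=D_j$ and $D_{[V_j,B]}=D_jD_B-D_BD_j$.

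\begin{theorem}[Exact on-path density estimator]\label{thm:exact}
Fix a sampler \eqref{eq:sde}.

(a) Suppose that, almost surely, H\"ormander's condition holds at $z_\tau$ for almost every $\tau$. At each such time the matrix $G_\tau=\sum_{i\le n}(D_{B_i}x)_\tau(D_{B_i}x)_\tau^{\top}$ is invertible for some $n$. With any such choice of $n$,
\begin{equation}\label{eq:exact}
d\ell(z_\tau)=\inner{S_\tau}{dx_\tau}
+\Big(\Phi(z_\tau,S_\tau)+\frac12\sum_{j=1}^m\inner{D_jx}{D_jS}
-\frac{g^2}{2}\sum_{i\le n}\inner{G_\tau^{-1}D_{B_i}x}{D_{B_i}S}\Big)d\tau .
\end{equation}

(b) Suppose that the noising is Gaussian and that H\"ormander's condition fails at $z_*=(\tau_*,x_*)$, where $0<\tau_*<1$. For every $n\ge1$ there are two data distributions on the unit ball for which all the values
\[
V_{j_1}\cdots V_{j_k}s(z_*),\qquad 0\le k\le n,\quad 0\le j_1,\dots,j_k\le m,
\]
coincide, while the It\^o drifts of $\ell$ at $z_*$ differ.
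\end{theorem}

The proof is in App.~\ref{app:exact}. It shows that $D_{j_1}\cdots D_{j_k}S=(V_{j_1}\cdots V_{j_k}s)(z)$. Part (b) thus excludes every \emph{formula of finite order}, meaning an expression for the drift of $\ell$, valid for all data, in terms of $z$ and finitely many of these processes.

When $a=\sum_jV_jV_j^\top$ is invertible, no brackets are needed, and \eqref{eq:exact} is \eqref{eq:ito} plus the correction $\frac12\operatorname{tr}\big((I-g^2a^{-1})\,d[S,x]\big)$. The correction vanishes for $a=g^2I$, and for scalar $a$ we recover the estimator of \citet{rne}. At the other extreme, one scalar Brownian motion can suffice in any dimension. An example is $u(x)=Ax$ and $V_1=e$, where $e,Ae,\dots,A^{d-1}e$ is a basis.

\subsection{A superpolynomial rate in discrete time}\label{sec:discrete}

We now write $z_k=(k/N,x_k)$ and consider
\begin{equation}\label{eq:sampler}
x_{k+1}=x_k+\frac{u_k}{N}+\frac{\Sigma_k\varepsilon_k}{\sqrt N},\qquad 0\le k<N .
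\end{equation}
Here $x_k,u_k,\Sigma_k$ are adapted to a filtration $(\mathcal F_k)$, and $\varepsilon_k\sim\Normal(0,I_d)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. The drift and the noise matrix need not be Markov or smooth.

We call a run \emph{$L$-regular} if the following hold for every $k<N$:
\begin{itemize}
\item $|u_k|\le L$;
\item each coordinate $s_i$ extends holomorphically to the closed polydisc of radius $1/L$ around $z_k$ in $\mathbb C^{1+d}$, with $|s_i|\le L$ there;
\item $|f|\le L$ and $g^2\le L$ at the points of this polydisc that lie in $[0,1]\times\R^d$.
\end{itemize}
For Brownian noising, these conditions require no smoothness of the data.

\begin{proposition}[Regularity of the score]\label{prop:reg}
Consider Brownian noising. Let $R\ge\max(d,2)$ satisfy $1/R\le v_{\min}\le v_{\max}\le R$ and $\mu(|y|\le R)\ge1/2$. Then $|s(\tau,x)|\le(|x|+2R)/v(\tau)$ everywhere. If $L\ge100R^5$, every run with $\max_k|x_k|\le R$ and $\max_k|u_k|\le L$ is $L$-regular.
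\end{proposition}

The proof is in App.~\ref{app:reg}.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: density estimation by regression on the recorded scores}

\smallskip
\textbf{Input:} the path $x_0,\dots,x_N$, the scores $s(z_0),\dots,s(z_{N-1})$, and $L$.
\begin{enumerate}
\item Set $r=\big\lfloor\frac{\log N}{4\log(d+2)}\big\rfloor$ and $\eta=N^{-r/16}$. Split $\{0,\dots,N-1\}$ into consecutive blocks of lengths between $\sqrt N$ and $3\sqrt N$.
\item On the block $\{a,\dots,a+K-1\}$, put $\zeta_k=L(z_k-z_a)$. For each $i\le d$, let $\hat P_i$ minimize
\[
\sum_{k=a}^{a+K-1}\big(P(\zeta_k)-s_i(z_k)\big)^2+\eta^2\|P\|^2
\]
over real polynomials $P$ of degree at most $r$ in $1+d$ variables. Here $\|P\|$ is the Euclidean norm of the monomial coefficients. Set $\hat s_i(z)=\hat P_i(L(z-z_a))$ for $a\le N\tau<a+K$.
\item Let $\gamma$ be the polygonal path with $\gamma(k/N)=x_k$. Return, for $k\le N$,
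\[
\hat\ell_k=\int_0^{k/N}\Big(\inner{\hat s}{\dot\gamma}+\Phi(z,\hat s)-\frac{g^2}{2}\nabla\cdot\hat s\Big)\Big|_{z=(\tau,\gamma(\tau))}\,d\tau .
\]
\end{enumerate}
\end{minipage}}
\end{center}

Each regression has at most $(d+2)^r\le N^{1/4}$ unknowns. The algorithm never differentiates the score and never evaluates it off the path.

\begin{theorem}[Superpolynomial on-path estimator]\label{thm:upper}
For every $b\ge0$ there are $c,C>0$, depending only on $b$, with the following property. Let $L\ge d+2$ and $N\ge L^C$, and let the sampler \eqref{eq:sampler} satisfy $N^{-b}I\preceq\Sigma_k\Sigma_k^\top\preceq L^2I$. Outside an event of probability at most $\exp(-N^{1/20})$, every $L$-regular run satisfies
\[
\max_{k\le N}\big|\hat\ell_k-\big(\ell(z_k)-\ell(z_0)\big)\big|
\le\exp\Big(-c\,\frac{\log^2N}{\log(d+2)}\Big).
\]
The bound persists if every score coordinate given to Algorithm~1 is perturbed by at most $N^{-r/8}$.
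\end{theorem}

The proof is in App.~\ref{app:upper}. Its main point is that a polynomial which is very small at a noisy point is likely to have small derivatives there. Each derivative loses a power of $N$, so we use this only for the Taylor coefficients of order up to a fixed fraction of $r$. The ridge penalty controls the others.

The exceptional event is defined by the sampler alone. The bound therefore holds simultaneously for all models tracked along one run, as superposition requires. For a deterministic sampler one may take $\Sigma_k=N^{-b/2}I$ with $b$ as large as desired. For a fixed Lipschitz drift, this moves the output by $O(N^{-b/2})$.

\section{Limits of on-path estimation}

The next lower bound also grants the estimator the score at the final point.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
For every $b\ge0$ there is $C'$ such that the following holds whenever $d\ge e^{10}$ and $d\le N\le e^{\sqrt d}$. Consider Brownian noising with $v(\tau)=2-\tau$, and the class of data distributions with $\int|y|^2\,d\mu\le3d$. Take any sampler \eqref{eq:sampler} that accesses $\mu$ only through the scores at the points it has visited, and has $\Sigma_k\Sigma_k^\top\succeq N^{-b}I$. Assume $\mathbb P(|x_N|>N)\le1/10$ on this class. Then for every on-path estimator $\hat\ell$ using $s(z_0),\dots,s(z_N)$, some $\mu$ in the class has
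\[
\mathbb P\Big(\big|\hat\ell-\big(\ell(z_N)-\ell(z_0)\big)\big|\ge\exp\Big(-C'\,\frac{\log^2N}{\log d}\Big)\Big)\ge\frac13 .
\]
\end{theorem}

The proof is in App.~\ref{app:lower}. Proposition~\ref{prop:reg} covers this class. So for samplers whose positions, drifts and noise matrices are polynomially bounded in $d$, the optimal error is $\exp(-\Theta(\log^2N/\log d))$ throughout the range $d^{O(1)}\le N\le e^{\sqrt d}$.

Without noise, the worst-case error does not tend to zero at all.

\begin{theorem}[Noiseless samplers]\label{thm:ode}
Consider Brownian noising, put $\Lambda=\log(v_{\max}/v_{\min})$, and run the probability flow ODE $\dot x_\tau=\frac{g^2}{2}s(z_\tau)$ from $x_0\sim q_1$.

(a) For every $\mu$, the estimator $\int_0^1\inner{S_\tau}{dx_\tau}$ has root mean square error at most $\Lambda\sqrt{d/2}$.

(b) If $d\ge16$, every on-path estimator has error at least $\Lambda\lfloor\sqrt d\rfloor/8$ with probability at least $1/30$, for some Gaussian $\mu$. The same holds for the Euler scheme of this ODE with any number of steps.
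\end{theorem}

The proof is in App.~\ref{app:ode}.

\section{Related work}

\paragraph{Density tracking.} \citet{cartoon} found the It\^o estimator for the reverse SDE concurrently with \citet{skreta}. They noted that other scalar noise levels leave higher derivatives in the formula. \citet{rne} handle those noise levels with forward and backward integrals, and theirs is the closest result to Theorem~\ref{thm:exact}(a). Passing from scalar to invertible noise matrices is routine; the degenerate case and the converse are our contribution. Samplers with degenerate noise appear in \citet{devil}. The estimator in Theorem~\ref{thm:ode}(a) is the Stein baseline of \citet{stad}, who train a network to correct it, and the $\sqrt d$ scale of its integrand's error was observed by \citet{devil}. Theorem~\ref{thm:ode}(b) shows that no correction computed from the path alone improves its worst-case order. Other methods use information off the path, such as trace probes \citep{hutchinson} or score queries at new points \citep{ckmm,fors}. Our lower bounds do not apply to them.

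\paragraph{Techniques.} Generating brackets by repeated semimartingale decomposition is the idea behind probabilistic proofs of H\"ormander's theorem \citep{bismut,norris}. Our converse combines a finite-order form of the integral manifolds of \citet{nagano} with the Cauchy--Kovalevskaya recursion. Algorithm~1 inserts a local polynomial regression \citep{fan} into the smooth density estimator of \citet{skreta} and \citet{cartoon}. Combining small-ball bounds with a net along one trajectory follows \citet{simchowitz}, and Lemma~\ref{lem:log} is a crude form of classical bounds on logarithmic derivatives \citep{mf}. Gaussian priors under adaptive linear measurements \citep{tww} and randomly rotated Gaussians \citep{query} are standard tools for lower bounds.

\section{Conclusion}

The scores on a sampled path determine its log-density far beyond the case of matching diffusion coefficients. H\"ormander's condition characterizes the exact formulas of finite order, and polynomially small noise suffices for a superpolynomial rate.

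\paragraph{Limitations.} The results are theoretical. The exponent $C$ is large, so Theorem~\ref{thm:upper} promises no gain at current image dimensions and step counts. Algorithm~1 also needs more arithmetic than \eqref{eq:ito} and reports its estimates at the end of each block. Like \eqref{eq:ito}, our identities concern true scores. For a learned analytic field, Algorithm~1 approximates the value that its exact divergence would give.

\paragraph{Future work.} We leave open the optimal rate in fixed dimension, and the discrete-time rate for degenerate samplers to which no noise is added.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Sufficiency}

For smooth $F$, It\^o's formula in Stratonovich form is
\[
dF(z_\tau)=V_0F(z_\tau)\,d\tau+\sum_{j\ge1}V_jF(z_\tau)\circ dW^j_\tau .
\]
The derivatives in \eqref{eq:D} therefore exist, and $D_j(F(z))=(V_jF)(z)$ for $0\le j\le m$. The right side is again a smooth function of $z$. By induction, $D_B(F(z))=(BF)(z)$ for every bracket $B$. In particular, almost surely, for all $i$ and all $\tau>0$,
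\[
D_{B_i}x=B_i(z),\qquad D_{B_i}S=\nabla s(z)\,B_i(z).
\]
Thus $G_\tau$ is invertible once $B_1(z_\tau),\dots,B_n(z_\tau)$ span $\R^d$, and then
\[
\sum_{i\le n}\inner{G_\tau^{-1}D_{B_i}x}{D_{B_i}S}
=\operatorname{tr}\big(G_\tau^{-1}\,\nabla s(z_\tau)\,G_\tau\big)=\nabla\cdot s(z_\tau).
\]
It\^o's formula also gives $d\ell=\inner{S}{dx}+\big(\partial_\tau\ell+\frac12\sum_{j\ge1}\inner{V_j}{(\nabla s)V_j}\big)d\tau$. Substituting \eqref{eq:fp} proves \eqref{eq:exact}. \qed

\subsection{Necessity}

\paragraph{Step 1: the observations are confined to a hypersurface.} Let $\mathfrak g$ be the real Lie algebra generated by $V_0,\dots,V_m$. It is spanned by $V_0$ and the $B_i$, so its values at $z_*$ form a space of dimension $k\le d$. Choose $Y_1,\dots,Y_k\in\mathfrak g$ whose values at $z_*$ are a basis. Using their local flows, define
\[
\Psi(a)=e^{a_kY_k}\circ\cdots\circ e^{a_1Y_1}(z_*).
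\]
Near $0$ this is an embedding into $\R^{1+d}$. Hence there is a smooth $\phi$ near $z_*$ with $\phi\circ\Psi=0$ and $d\phi(z_*)\ne0$. The vector $V_0(z_*)$ is tangent to the image of $\Psi$ and has time component $1$. This forces the spatial gradient $\nabla\phi(z_*)$ to be nonzero.

We claim that, for smooth $F$,
\begin{equation}\label{eq:jet}
\partial^\beta(F\circ\Psi)(0)=0\ \text{ for all }|\beta|\le n
\quad\Longrightarrow\quad
X_1\cdots X_jF(z_*)=0\ \text{ for all }j\le n,\ X_i\in\mathfrak g .
\end{equation}
The case $j=0$ is immediate. Assume the conclusion for $j-1$. The multilinear form $(X_1,\dots,X_j)\mapsto X_1\cdots X_jF(z_*)$ is symmetric, because swapping two neighbors changes it by a form of order $j-1$. It depends on $X_1$ only through $X_1(z_*)$, and by symmetry the same holds for every argument. It is therefore determined by the values $Y_1^{\beta_1}\cdots Y_k^{\beta_k}F(z_*)=\partial^\beta(F\circ\Psi)(0)$ with $|\beta|=j$. These vanish, which proves \eqref{eq:jet}.

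\paragraph{Step 2: a local perturbation.} Let $\mu$ be uniform on the unit ball, with noised density $q$ and score $s$. Define
\[
\mathcal Aw=\partial_\tau w-\nabla\cdot(fw)+\frac{g^2}{2}\Delta w,
\qquad
\mathcal B\psi=\partial_\tau\psi+\inner{g^2s-f}{\nabla\psi}+\frac{g^2}{2}\Delta\psi .
\]
Then $\mathcal Aq=0$ and $\mathcal A(q\psi)=q\,\mathcal B\psi$. Start from $\psi_0=\tau-\tau_*$, for which $\mathcal B\psi_0=1$. If $\mathcal B\psi_j=\phi^jR_j$ with $R_j$ smooth near $z_*$, put
\[
\psi_{j+1}=\psi_j-\frac{2R_j\,\phi^{j+2}}{g^2(j+1)(j+2)|\nabla\phi|^2}.
\]
The terms of order $\phi^j$ cancel, so $\mathcal B\psi_{j+1}=\phi^{j+1}R_{j+1}$ with $R_{j+1}$ smooth. Take $M=2n+2$ and $\psi=\psi_M$. All derivatives of $\mathcal B\psi$ of order less than $M$ vanish at $z_*$. Since $\psi-\psi_0$ is a smooth multiple of $\phi^2$,
\begin{equation}\label{eq:psi}
\psi(z_*)=0,\qquad V_0\psi(z_*)=1,\qquad(\nabla\psi)\circ\Psi=0 .
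\end{equation}

\paragraph{Step 3: realization by a data distribution.} Let $\alpha,\sigma$ be the schedule at time $1-\tau_*$. The constant $1$ and the functions $y\mapsto\partial_x^\beta\Normal(x_*\mid\alpha y,\sigma^2I)$, $|\beta|\le M$, are linearly independent on the ball. Indeed, a linear relation extends to $\R^d$ by analyticity. Letting $|y|\to\infty$ removes the constant, and the remaining functions are distinct Hermite polynomials times one Gaussian.

Their Gram matrix on the ball is thus invertible. So there is a bounded signed density $\nu$ on the ball, of total mass zero, whose noised version $w$ satisfies $\partial_x^\beta w(z_*)=\partial_x^\beta(q\psi)(z_*)$ for $|\beta|\le M$. Since $\mathcal Aw=0$, the difference $e=w-q\psi$ satisfies
\[
\partial_\tau e=-q\,\mathcal B\psi+\nabla\cdot(fe)-\frac{g^2}{2}\Delta e .
\]
Induction on $i$ gives $\partial_\tau^i\partial_x^\beta e(z_*)=0$ whenever $2i+|\beta|\le M$. In particular, all derivatives of $e$ of order at most $n+1$ vanish at $z_*$.

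For small $\delta>0$, $\tilde\mu=\mu+\delta\nu$ is a probability distribution. Its log-density satisfies $\tilde\ell-\ell=\log(1+\delta w/q)$, which agrees with $\log(1+\delta\psi)$ to order $n+1$ at $z_*$. By \eqref{eq:psi}, each coordinate of $\tilde s-s$ satisfies the hypothesis of \eqref{eq:jet}. So the values in the statement coincide.

The It\^o drift of $\ell$ is $V_0\ell+\frac12\sum_{j\ge1}V_j\inner{V_j}{s}$. At $z_*$ the sum depends on the model only through $s$ and the $V_js$, so it is the same for both models. Finally, $V_0(\tilde\ell-\ell)(z_*)=\delta\ne0$. \qed

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

Fix a real point $(\tau,x)$ and write $v=v(\tau)$. Let $\pi(dy)\propto e^{-|y-x|^2/(2v)}\mu(dy)$, so that $s=\E_\pi(y-x)/v$. We have
\[
\E_\pi e^{|y-x|^2/(2v)}=\Big(\int e^{-|y-x|^2/(2v)}\,d\mu\Big)^{-1}\le2e^{(|x|+R)^2/(2v)} .
\]
Jensen's inequality gives $\E_\pi|y-x|^2\le2v\log2+(|x|+R)^2\le(|x|+2R)^2$, which is the growth bound.

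Now let $|x|\le R$ and $U=1+|y-x|^2$. The same display and Jensen's inequality give
\begin{equation}\label{eq:mgf}
\E_\pi e^{\theta U}\le e^{\theta(2v\log2+4R^2+1)}\le e^{6R^2\theta},\qquad0<\theta\le\frac1{2v}.
\end{equation}
Take complex $(\tau',x')$ in the polydisc of radius $1/L$, and let $v'=v(\tau')$. Since $g^2\le R$, we have $|v'-v|\le R/L$, $|v'|\ge1/(2R)$ and $|x'-x|\le\sqrt d/L$. Put
\[
h(y)=\frac{|y-x|^2}{2v}-\frac{\sum_i(y_i-x_i')^2}{2v'},\qquad\theta=\frac1{50R^2}.
\]
Then $|h|\le(R^3+2R^{3/2})U/L\le\theta U$. By \eqref{eq:mgf}, $|\E_\pi e^h-1|\le e^{0.12}-1<1/2$. Hence
\[
s_i(\tau',x')=\frac{\E_\pi[(y_i-x_i')e^h]}{v'\,\E_\pi e^h}
\]
is a holomorphic extension, by dominated convergence. Since $|y_i-x_i'|\le U\le e^{\theta U}/\theta$, the numerator has modulus at most $e^{0.24}/\theta\le64R^2$. Therefore $|s_i|\le256R^3\le L$. The bounds on $f$ and $g$ are immediate. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

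\subsection{Polynomials at a noisy point}

\begin{lemma}[Logarithmic derivatives]\label{lem:log}
Let $X$ be Gaussian in $\R^d$ with covariance at least $\delta^2I$, let $P$ be a real polynomial of degree at most $r$, and let $\lambda>0$. With probability at least $1-dr^2(d+1)^r/(\delta\lambda)$,
\[
|\partial^\beta P(X)|\le\lambda^{|\beta|}|P(X)|\qquad\text{for all }\beta .
\]
\end{lemma}

\begin{proof}
Write $X=X'+\delta Z$, with $Z$ standard Gaussian and independent of $X'$. Fix a polynomial $Q$ of degree at most $r$ and a coordinate $i$, and condition on everything except $Z_i$. Then $Q$ becomes a polynomial $p$ in the variable $X_i$, whose density is at most $1/(2\delta)$. If $p\ne0$, then $p'(w)/p(w)=\sum_j(w-w_j)^{-1}$, summed over its complex roots. So $|p'|>\lambda|p|$ only within distance $r/\lambda$ of a root, which is a set of length at most $2r^2/\lambda$. If $p=0$, this strict inequality never holds. Thus
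\[
\mathbb P\big(|\partial_iQ(X)|>\lambda|Q(X)|\big)\le r^2/(\delta\lambda).
\]
Take a union bound over $i$ and over the at most $(d+1)^r$ polynomials $Q=\partial^\beta P$ with $|\beta|\le r$. Then chain the resulting inequalities.
\end{proof}

We need one more estimate. Let $F$ be a power series with no terms of degree less than $j$, and let $\|F\|$ be the $\ell^2$ norm of its coefficients. Since $\sum_{|\beta|=i}|\zeta^\beta|^2\le|\zeta|^{2i}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
|F(\zeta)|\le2\|F\|\,|\zeta|^j\qquad\text{for complex }\zeta\text{ with }|\zeta|\le1/2 .
\end{equation}

\subsection{Analysis of Algorithm 1}

We take $C\ge40$. Since $L\ge d+2\ge3$, increasing $C$ makes both $N$ and $r$ exceed any given constant depending on $b$. We use this freely, together with $r\le\log N$. Set
\[
\rho=N^{-1/8},\qquad\lambda=N^{b+1},\qquad\kappa=\frac1{288(b+1)} .
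\]
On a block, write $\zeta=L(z-z_a)=(\vartheta,\xi)$, where $\vartheta$ is the time coordinate.

\paragraph{Step 1: the exceptional event.} For $a<k\le a+K$, each coordinate of $N^{-1/2}\sum_{j=a}^{k-1}\Sigma_j\varepsilon_j$ is a sum of conditionally centered Gaussians. Their conditional variances sum to at most $3L^2N^{-1/2}$. So, except with probability $2dN\exp(-N^{1/10}/6)$, all these coordinates have modulus at most $LN^{-1/5}$ in all blocks. An $L$-regular run then satisfies
\begin{equation}\label{eq:diam}
|\zeta_k|\le7L^{5/2}N^{-1/5}\le\rho,\qquad a\le k\le a+K .
\end{equation}

Fix an $\eta$-net inside the set of polynomials of degree at most $r$ with norm at most $1$. It can be chosen with at most $(3/\eta)^{N^{1/4}}$ elements. For $Q$ in the net and $a<k<a+K$, call $k$ \emph{good for $Q$} if
\[
|\partial_\xi^\beta Q(\zeta_k)|\le\lambda^{|\beta|}|Q(\zeta_k)|\qquad\text{for all }\beta .
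\]
The time $\vartheta_k$ is deterministic. Given $\mathcal F_{k-1}$, the point $\xi_k$ is Gaussian with covariance at least $N^{-b-1}I$. By Lemma~\ref{lem:log}, $k$ fails to be good with conditional probability at most $dr^2N^{-1/4}\le1/100$. By successive conditioning, at least half of the $K-1$ indices fail with probability at most $2^{K-1}100^{-(K-1)/2}=5^{1-K}$. A union bound over the net and the blocks gives
\[
\sqrt N\,(3/\eta)^{N^{1/4}}\,5^{1-\sqrt N}\le e^{-\sqrt N}.
\]
The two exceptional probabilities sum to at most $\exp(-N^{1/20})$. From now on we exclude both events, assume that the run is $L$-regular, and fix a block.

\paragraph{Step 2: the regression is accurate at the data points.} As a function of $\zeta$, the coordinate $s_i$ is holomorphic and bounded by $L$ on the unit polydisc. Parseval's identity gives $\|s_i\|\le L$. Let $T_i$ be its Taylor polynomial of degree $r$. Then $\|T_i\|\le L$, and by \eqref{eq:tail},
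\begin{equation}\label{eq:taylor}
|s_i-T_i|\le2L|\zeta|^{r+1}\qquad\text{for }|\zeta|\le1/2 .
\end{equation}
Even with input errors of size $\rho^r$, the regression objective at $T_i$ is at most
\[
K(2L\rho^{r+1}+\rho^r)^2+\eta^2L^2\le2\eta^2L^2,
\]
because $\eta^2=\rho^r$. The objective is quadratic, so its value at $T_i$ exceeds its minimum by $\sum_k(T_i-\hat P_i)(\zeta_k)^2+\eta^2\|T_i-\hat P_i\|^2$. Hence $E=(\hat P_i-T_i)/(2L)$ satisfies $\|E\|\le1$, and $|E(\zeta_k)|\le\eta$ for all $k$ in the block.

Choose $Q$ in the net with $\|Q-E\|\le\eta$. By \eqref{eq:tail}, $|Q-E|\le2\eta$ for $|\zeta|\le1/2$. In particular, $|Q(\zeta_k)|\le3\eta$.

\paragraph{Step 3: from one good point to a ball.} Let $k$ be good for $Q$, and let $\xi\in\mathbb C^d$ satisfy $|\xi|\le2\rho$. Expand
\[
Q\big(\vartheta_k,\ \xi_k+w(\xi-\xi_k)\big)=\sum_jc_jw^j .
\]
We bound $c_j$ in two ways. First, the $\ell^1$ norm of $\xi-\xi_k$ is at most $3\sqrt d\rho\le1$. Since $k$ is good, this gives $|c_j|\le3\eta\lambda^j/j!$. Second, for $|w|\le1/(12\rho)$ the argument of $Q$ has norm at most $\rho+1/4\le1/2$, so the left side has modulus at most $2$. Cauchy's estimate gives $|c_j|\le2(12\rho)^j$.

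Use the first bound for $j\le n:=\lfloor r/(32(b+1))\rfloor$ and the second for $j>n$. As $\lambda^n\le\eta^{-1/2}$ and $12\rho\le N^{-1/9}$, setting $w=1$ yields
\begin{equation}\label{eq:ball}
|Q(\vartheta_k,\xi)|\le9\eta^{1/2}+4N^{-(n+1)/9}\le13N^{-\kappa r}.
\end{equation}

\paragraph{Step 4: from good times to all times.} At least $(K-1)/2$ indices are good for $Q$. Listing them in order and keeping every $\lfloor K/(4r)\rfloor$-th one, we obtain $r+1$ good indices with pairwise distances at least $K/(5r)$. Each Lagrange basis polynomial for the corresponding times has modulus at most $(5r)^r$ on $[0,\vartheta_{a+K}]$. Since $Q(\cdot,\xi)$ has degree at most $r$, \eqref{eq:ball} gives $|Q|\le13(r+1)(5r)^rN^{-\kappa r}$ on
\[
\big\{(\vartheta,\xi):\ 0\le\vartheta\le\vartheta_{a+K},\ \xi\in\mathbb C^d,\ |\xi|\le2\rho\big\}.
\]
On this set $|\zeta|\le3\rho$. Also $(r+1)(5r)^r\le(10\log N)^r\le N^{\kappa r/4}$. With \eqref{eq:taylor}, we get on this set
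\[
|\hat s_i-s_i|\le2L\big(13N^{-3\kappa r/4}+2\eta\big)+2L(3\rho)^{r+1}\le\omega:=N^{-\kappa r/2}.
\]
Cauchy's estimate then gives $|\partial_{x_i}(\hat s_i-s_i)|\le L\omega/\rho$ for $|\xi|\le\rho$ and the same times. By \eqref{eq:diam} and convexity, both bounds hold along $\gamma$.

\paragraph{Step 5: integration.} If $\hat s$ is replaced by $s$, the integral in Algorithm~1 equals $\ell(z_k)-\ell(z_0)$, by the chain rule and \eqref{eq:fp}. By \eqref{eq:diam}, $|\dot\gamma|\le N$. The two integrands therefore differ by at most
\[
\Big((N+L)\sqrt d+\frac{Ld(2L+1)}2+\frac{L^2d}{2\rho}\Big)\omega\le N^2\omega\le N^{-\kappa r/4}.
\]
Since $r\ge\log N/(8\log(d+2))$, the theorem holds with $c=\kappa/32$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $r=\lceil8\log N/\log d\rceil$ and $n=r+1$. Then $n\le10\log N/\log d\le\sqrt d$ and $(d+1)^n\le N^{20}$. Moreover,
\begin{equation}\label{eq:count}
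\binom{d+r}{r}\ge(d/r)^r\ge d^{r/2}\ge N^4>(d+1)\big((d+1)N+1\big).
\end{equation}
Constants hidden in $O(\cdot)$ depend only on $b$. Throughout, $Y\sim\Normal(0,I)$, and we use $\E|Y|^{2j}\le(d+2j)^j$.

\paragraph{Step 1: a prior on the data.} Let $h_\beta$ be the orthonormal Hermite polynomials for $\Normal(0,I)$. Their three-term recurrence gives $|h_\beta(y)|\le(1+|y|)^{|\beta|}$. Let $p\le N^{20}$ be the number of multi-indices with $1\le|\beta|\le n$. Define
\[
Z=\E(1+|Y|^2)^n,\qquad H(y)=\frac{(1+|y|^2)^n}{Z},\qquad\delta=\frac1{20\cdot2^npZ}\ge N^{-O(n)} .
\]
Draw $\theta\sim\Normal(0,I_p)$ and set
\[
\mu_\theta=\Big(H+\delta\sum_{1\le|\beta|\le n}\theta_\beta h_\beta\Big)\Normal(0,I).
\]
This signed measure has mass one. Call $\theta$ \emph{valid} if $|\theta|\le10\sqrt p$, which has probability at least $0.99$. For valid $\theta$, Cauchy--Schwarz gives $\frac12\mu_0\le\mu_\theta\le\frac32\mu_0$. The law $\mu_0$ is a mixture of the laws proportional to $|y|^{2j}\Normal(0,I)$, $j\le n$, whose second moments are $d+2j\le2d$. So every valid $\mu_\theta$ belongs to the class. For invalid $\theta$ we still run the sampler on $\nabla q/q$. We fill in any undefined score or step measurably, keeping the lower bound on the noise.

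Let $\varphi$ be the density of $\Normal(0,2I)$. At $\tau=1$ the noised density is $F_\theta\varphi$, where $F_\theta=F_0+\delta P_\theta$ and, by Mehler's formula,
\[
F_0(x)=\E H\big(x/2+Y/\sqrt2\big),\qquad P_\theta(x)=\sum_\beta\theta_\beta\,2^{-|\beta|/2}h_\beta\big(x/\sqrt2\big).
\]
The map $\theta\mapsto P_\theta$ is a bijection onto the polynomials of degree at most $n$ with mean zero under $\varphi$. We have
\begin{align}
|\theta|&\le2^{n/2}\|P_\theta\|_{L^2(\varphi)},\label{eq:norm}\\
|F_\theta(x)|+|\nabla F_\theta(x)|&\le N^{O(n)}\qquad\text{for valid }\theta\text{ and }|x|\le N.\label{eq:size}
\end{align}
The second bound uses $|\nabla H|\le nH$ and $\partial_ih_\beta=\sqrt{\beta_i}\,h_{\beta-e_i}$.

\paragraph{Step 2: an unobserved family of polynomials.} Reveal $q(z_k)$ and $\nabla q(z_k)$ for all $k<N$. Reveal also all randomness of the sampler and the estimator except $\varepsilon_{N-1}$. Call this information $\mathcal G$. It contains $(d+1)N$ affine measurements of $\theta$, each chosen as a function of the earlier ones and of independent randomness. By successive Gaussian conditioning,
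\[
\theta\mid\mathcal G\ \sim\ \Normal(\bar\theta,\Pi),\qquad\bar\theta=(I-\Pi)\theta,
\]
where $\Pi$ is the orthogonal projection onto the common kernel of their linear parts.

The space $\mathcal K=\{P_{\theta'}:\Pi\theta'=\theta'\}$ has codimension at most $(d+1)N+1$ among the polynomials of degree at most $n$. By \eqref{eq:count}, there is a nonzero polynomial $Q$ of degree at most $r$ such that $Q$ and its products with all $d$ coordinate functions lie in $\mathcal K$. Gaussian elimination chooses $Q$ measurably from $\mathcal G$.

\paragraph{Step 3: uncertainty at the endpoint.} Given $\mathcal G$, the point $x_N$ is independent of $\theta$ and Gaussian with covariance at least $N^{-b-1}I$. Take $\lambda=100dr^2(d+1)^rN^{(b+1)/2}=N^{O(1)}$. Let $\mathcal E$ be the event that $\bar\theta$ is valid, that $|x_N|\le N$, and that
\begin{equation}\label{eq:goodQ}
|\partial^\beta Q(x_N)|\le\lambda^{|\beta|}|Q(x_N)|\qquad\text{for all }\beta .
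\end{equation}
By Lemma~\ref{lem:log}, \eqref{eq:goodQ} fails with probability at most $0.01$.

Condition on $(\mathcal G,x_N)$ in $\mathcal E$. Since $Q\ne0$, \eqref{eq:goodQ} implies $Q(x_N)\ne0$. For a unit vector $(a,w)\in\R^{1+d}$, consider
\[
P(x)=\frac{Q(x)}{Q(x_N)}\Big(a+\Big\langle w-a\frac{\nabla Q(x_N)}{Q(x_N)},\ x-x_N\Big\rangle\Big).
\]
It lies in $\mathcal K$ and has $P(x_N)=a$ and $\nabla P(x_N)=w$. Taylor's formula and \eqref{eq:goodQ} give $|P(x)|\le2(1+\lambda\sqrt d\,|x-x_N|)^n$, so $\|P\|_{L^2(\varphi)}\le N^{O(n)}$.

Let $A$ be the linear map $\theta'\mapsto(P_{\theta'}(x_N),\nabla P_{\theta'}(x_N))$. By \eqref{eq:norm}, every unit vector $e$ equals $A\Pi\theta'$ for some $|\theta'|\le N^{O(n)}$. Hence $|\Pi A^\top e|\ge N^{-O(n)}$. The vector $J=(F_\theta(x_N),\nabla F_\theta(x_N))$ is conditionally Gaussian. Its covariance and mean thus satisfy
\[
\Gamma=\delta^2A\Pi A^\top\succeq N^{-O(n)}I,\qquad|\bar J|\le N^{O(n)},
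\]
where the second bound is \eqref{eq:size} at $\bar\theta$.

\paragraph{Step 4: the last score does not reveal the scale.} For $0<\omega\le1$, the Kullback--Leibler divergence of the conditional law of $e^{2\omega}J$ from that of $J$ is
\[
\frac{d+1}2\big(e^{4\omega}-1-4\omega\big)+\frac12\big(e^{2\omega}-1\big)^2\,\bar J^\top\Gamma^{-1}\bar J\le\omega^2N^{O(n)} .
\]
Take $\omega=N^{-C_1n}$ with $C_1=C_1(b)$ large. By Pinsker's inequality, the two laws are within $0.01$ in total variation.

Let $J_0=F_\theta(x_N)$. The last score is $\nabla F_\theta(x_N)/J_0-x_N/2$, so the estimate is unchanged when $J$ is multiplied by a positive number. The target is $\log J_0$ plus a quantity fixed by the conditioning. Say that the estimator \emph{succeeds} if the target is defined and the error is less than $\omega$. It cannot succeed at both $J$ and $e^{2\omega}J$. Its conditional success probability on $\mathcal E$ is therefore at most $0.505$.

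If $\theta$ is valid, so is $\bar\theta$. Consequently
\[
\mathbb P(\text{success}\mid\theta\text{ valid})\le\frac{0.505+0.01+0.1}{0.99}<\frac23 .
\]
Some valid $\theta$ thus has failure probability at least $1/3$. Finally, $\omega\ge\exp(-10C_1\log^2N/\log d)$. \qed

\section{Proof of Theorem~\ref{thm:ode}}\label{app:ode}

\paragraph{Upper bound.} By Proposition~\ref{prop:reg}, the score has linear growth. So the flow exists, and the continuity equation gives $x_\tau\sim q_{1-\tau}$. By the chain rule, the target minus the estimate is $\int_0^1\partial_\tau\ell(z_\tau)\,d\tau$. Let $y\sim\mu$ and $Y\sim\Normal(0,I)$ be independent. Differentiating the Gaussian kernel gives
\[
\partial_\tau\ell(\tau,x)=-\frac{g^2}{2v}\,\E\big[\,|Y|^2-d\ \big|\ y+\sqrt v\,Y=x\big].
\]
Its norm in $L^2(q_{1-\tau})$ is at most $g^2\sqrt{2d}/(2v)$. Minkowski's inequality and $\int_0^1g^2/v\,d\tau=\Lambda$ prove (a).

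\paragraph{Lower bound.} Put $j=\lfloor\sqrt d\rfloor$ and let $k$ be either $\lceil d/4\rceil$ or $\lceil d/4\rceil+j$. In both cases $k\ge d/4$ and $d-k\ge d/4$. Let $\Pi$ be a uniformly random orthogonal projection of rank $k$. Take $\mu=\Normal(0,A\Pi)$ with $A=\sqrt{v_{\max}v_{\min}}$. Then
\[
s=-\frac{\Pi x}{A+v}-\frac{(I-\Pi)x}{v},\qquad
\ell=\frac12\inner{x}{s}-\frac k2\log(A+v)-\frac{d-k}2\log v-\frac d2\log2\pi .
\]
For the ODE and for its Euler scheme, all positions and scores are linear combinations of $X=\Pi x_0$ and $X'=(I-\Pi)x_0$. The coefficients do not depend on $k$ or $\Pi$, so we may give $(X,X')$ to the estimator. Since $(A+v_{\max})/(A+v_{\min})=e^{\Lambda/2}$, the target is a fixed function of $(X,X')$ minus $k\Lambda/4$. An estimate with error less than $j\Lambda/8$ therefore identifies $k$.

By rotation invariance, the directions of $X$ and $X'$ form a uniform orthonormal pair, independent of their lengths. The squared lengths are known multiples of independent $\chi^2_k$ and $\chi^2_{d-k}$ variables. For $a\ge d/8$ we have $(\log\Gamma)''(a)\le2/a\le16/d$. The Hellinger affinity of $\chi^2_{2a}$ and $\chi^2_{2a+j}$ is therefore
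\[
\frac{\Gamma(a+j/4)}{\sqrt{\Gamma(a)\,\Gamma(a+j/2)}}\ge\exp\Big(-\frac{j^2}{32}\cdot\frac{16}{d}\Big)\ge e^{-1/2}.
\]
So the two laws $p_0,p_1$ of $(X,X')$ have affinity at least $e^{-1}$, and
\[
\int\min(p_0,p_1)\ge\frac12\Big(\int\sqrt{p_0p_1}\Big)^2\ge\frac{e^{-2}}2 .
\]
Every test thus errs with probability at least $e^{-2}/4>1/30$ for one of the two values of $k$. This probability is an average over $\Pi$, so the bound holds for some fixed $\Pi$. \qed

\end{document}
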